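\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Stronger Unified Core for School Choice\\ and the Hardness of Constrained Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A school district may let students trade some priorities while protecting others. Doe (2025) proposes the unified core for this setting, finds one of its matches in polynomial time, and asks whether a constrained efficient one can be found. I strengthen his theorem by giving coalitions more ways to block. The resulting strong unified core lies inside the unified core and can exclude the match Doe constructs, yet it is never empty. I describe all of its matches. Exactly one weakly dominates the Deferred Acceptance match, and it can be computed in polynomial time. I then answer Doe's question negatively for polynomial-time algorithms, unless $\mathrm{P}=\mathrm{NP}$. Finding a match that is undominated within the original unified core is NP-hard, even when only one student at one school has a protected priority. Finally, there are priorities under which no strategy-proof mechanism selects from the unified core.
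\end{abstract}

\section{Introduction}

A student's priority at a school can come from a sibling, an address, or a lottery number, and districts do not regard these claims as equally binding. The two standard algorithms for school choice ignore the difference (Abdulkadiro\u{g}lu and S\"onmez, 2003). Deferred Acceptance (DA) protects every priority at a cost in efficiency, while Top Trading Cycles (TTC) lets every priority be traded.

Doe (2025) offers a middle course. Each school sorts students into ranked groups. Priority between groups must be respected, and priority within a group determines which coalitions can claim a seat. The matches that survive both tests form the \emph{unified core}. Doe's main theorem is that DA followed by a restricted TTC, the DA-TTC, always produces such a match.

Two issues remain. The first is that blocking is difficult in the unified core. To use a seat at a full school, a student needs the support of everyone ahead of her in her group. This includes students who do not want the school and students for whom there would still be room. The second is that the DA-TTC match may be Pareto dominated by another match in the unified core. Doe leaves open whether an undominated, or \emph{constrained efficient}, match can be found.

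In this paper, I address the first issue by requiring a coalition to obtain support only from students whose within-group priority its proposal actually violates. I call the resulting solution the \emph{strong unified core}. It is contained in the unified core, and the DA-TTC can miss it in a problem with four students.

My main result, Theorem~\ref{thm:main}, shows that the strong unified core is non-empty in every problem and identifies all of its matches. Call the number of seats that each group receives at each school the \emph{composition} of a match. The strong unified core has exactly one match for each composition that can be reached without violating any priority. Exactly one of these matches is weakly better than DA for every student. It is undominated within the strong unified core, and a two-stage algorithm finds it in polynomial time.

Theorem~\ref{thm:hard} addresses the second issue. Finding a match that is undominated within the whole unified core is NP-hard, even if the only protected priority in the district belongs to one student at one school. With two groups allowed at every school, deciding whether the DA-TTC match is constrained efficient is complete for $\Pi_2^p$, at the second level of the polynomial hierarchy. Theorem~\ref{thm:sp} rules out another extension: for some priorities, no strategy-proof mechanism selects from the unified core.

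After reviewing the literature, I define the two cores in Section~\ref{sec:model}. Section~\ref{sec:analysis} presents the algorithm and the results, and Section~\ref{sec:disc} discusses their scope. The Appendix contains the proofs.

\subsection{Related Literature}

Three lines of work bear on these results.

First, several papers improve on DA by waiving priorities. Kesten (2010) introduces the efficiency-adjusted DA, and Tang and Yu (2014) simplify it by settling schools that no remaining student desires. Dur, Gitmez and Y{\i}lmaz (2019) and Faenza and Zhang (2022) give versions based on cycles. My second stage is this known procedure, confined to the lowest admitted group at each full school.

Second, constrained efficiency is attainable under other ways of relaxing priorities. Erdil and Ergin (2008) attain it for weak priorities using stable improvement cycles, Kitahara and Okumura (2026) treat partial orders, and Ortega and Arribillaga (2026) give a polynomial-time algorithm for justifiable violations. Doe observes that a stable improvement cycle can lead out of the unified core. Theorem~\ref{thm:hard} shows that the difficulty is not specific to that method.

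Third, there are earlier impossibility results on incentives. Erdil and Ergin show that strategy-proofness conflicts with student optimality under weak priorities, and Dur and Morrill (n.d.) study restrictions on tradable priorities under different axioms. Theorem~\ref{thm:sp} asks only for membership in the unified core.

Apart from Doe (2025), whose enforcement rule builds on Rong, Tang and Zhang (2022), the closest paper is Reny (2022). I take from Reny the idea of disallowing a proposal when it violates the priority of a student whom it harms. With one group at every school, Theorem~\ref{thm:main} is essentially his result that a unique priority-efficient match exists, and I claim nothing new in that case. What Theorem~\ref{thm:main} adds is a version of this test that refines the unified core for arbitrary groups, together with a description of the matches that pass it.

\section{Model}\label{sec:model}

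I first recall Doe's model, then define the strong unified core, and finally compare the two solutions.

\subsection{The Primitives}

The sets $I$ of students and $S$ of schools are finite, and school $s$ has $q_s\ge 1$ seats. Student $i$ has a strict preference $\succ_i$ over $S\cup\{i\}$, where $i$ stands for being unmatched. A school is \emph{acceptable} if she prefers it to being unmatched. A \emph{match} $\mu$ gives each student an option $\mu(i)\in S\cup\{i\}$, subject to $|\mu^{-1}(s)|\le q_s$. School $s$ is \emph{full} if equality holds.

A coalition $A\subseteq I$ \emph{prefers} $\nu$ to $\mu$ if all members weakly prefer $\nu$ and some member strictly prefers it. I write $\nu\ge\mu$, and say that $\nu$ \emph{weakly dominates} $\mu$, if every student weakly prefers $\nu$. If also $\nu\ne\mu$, then $\nu$ \emph{dominates} $\mu$.

Each school has a weak order $\succsim_s$ on $I$, its \emph{between-group priority}, whose indifference classes are its \emph{groups}. It also has a strict order $\succ_s^*$ that refines $\succsim_s$, its \emph{within-group priority}. Student $j$ \emph{outranks} $i$ at $s$ if $j\succ_s^* i$. The \emph{composition} of $\mu$ is the list of numbers $|\mu^{-1}(s)\cap G|$ over all schools $s$ and groups $G$ of $s$.

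A match $\mu$ is \emph{stable} if nobody is assigned to an unacceptable school and, whenever $s\succ_i\mu(i)$, school $s$ is full and $j\succsim_s i$ for all $j\in\mu^{-1}(s)$. These are the matches that are not between-group blocked in Doe's terminology. A stable match is \emph{fair} if, whenever $s\succ_i\mu(i)$, every student at $s$ outranks $i$.

Let $U_s(i)$ consist of $i$ and the students in her group who outrank her at $s$. Given a coalition $A$, the students in $U_s(i)\setminus A$ are her \emph{interrupters}.

\begin{definition}[Doe, 2025]\label{def:uc}
Coalition $A$ \emph{within-group blocks} $\mu$ with a match $\nu$ if it prefers $\nu$ to $\mu$ and, at every school $s\in\nu(A)$,
\begin{enumerate}
\item $\nu$ and $\mu$ admit the same number of students from each group, and
\item $\sum_{i\in A\cap\nu^{-1}(s)}|U_s(i)\setminus A|\le q_s-|\nu^{-1}(s)|$.
\end{enumerate}
The \emph{unified core} consists of the stable matches that are not within-group blocked.
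\end{definition}

A match is \emph{constrained efficient} if it is in the unified core and no match in the unified core dominates it.

\subsection{Strong Unified Core}

Fix a match $\mu$. At a full school $s$, let the \emph{marginal group} $G_s$ be the lowest group that receives a seat, and let $r_s\ge1$ be the number of seats it receives. A full school $s$ is \emph{contested} for the students in $G_s$. An option is \emph{secure} for a student if it is being unmatched, a school that is not full, or a full school $s$ at which her group is above $G_s$. Thus she can claim a secure option without appealing to within-group priority.

A \emph{plan} is a function $\nu$ that gives each student an option that is secure or contested for her, such that
\[
N_s(\nu)\equiv\nu^{-1}(s)\cap G_s
\]
has at most $r_s$ elements for every school $s$ that is full at $\mu$. Student $j$ \emph{objects} to $\nu$ if there is a school $s$, contested for her, such that $s\succ_j\nu(j)$ and fewer than $r_s$ students in $N_s(\nu)$ outrank her. All of these notions depend on $\mu$ only through its composition.

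\begin{definition}\label{def:suc}
Coalition $A$ \emph{challenges} $\mu$ with a plan $\nu$ if it prefers $\nu$ to $\mu$ and contains every student who objects to $\nu$. The \emph{strong unified core} consists of the stable matches that no coalition challenges.
\end{definition}

A plan does not ration secure options, so it may overfill a school. This favors challengers. A match in the strong unified core would remain unchallenged if plans also had to respect all capacities.

\subsection{Comparison with the Unified Core}

Doe motivates Definition~\ref{def:uc} by arguing that a coalition should be able to ignore interrupters when there are enough seats left for them. At a full school, however, the definition allows no interrupters. Challenges give coalitions this additional power.

\begin{lemma}\label{lem:refine}
Fix a match $\mu$. Suppose each member $i$ of $A$ picks a secure or contested option $\nu(i)$, and $A$ prefers these options to $\mu$. Let $K_s=\{i\in A\cap G_s:\nu(i)=s\}$. If
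\begin{equation}\label{eq:slack}
|K_s|+\Big|\bigcup_{i\in K_s}U_s(i)\setminus A\Big|\le r_s\qquad\text{for every full school }s,
\end{equation}
then $A$ challenges $\mu$. Every within-group block meets these conditions. Hence the strong unified core is contained in the unified core.
\end{lemma}

The containment can be strict, and the DA-TTC can fail even against the coalitions in Lemma~\ref{lem:refine}.

\begin{example}\label{ex}
School $a$ has two seats, school $b$ has one, and each has a single group. Only acceptable schools are listed.
\[
\begin{array}{c|c|c|c}
\succ_1&\succ_2&\succ_3&\succ_4\\\hline
b&b&a&a\\
a&a&b&
\end{array}
\qquad\qquad
\begin{array}{l}
\succ_a^*:\ 1,2,4,3\\
\succ_b^*:\ 3,2,1,4
\end{array}
\]
DA assigns $1$ and $2$ to $a$, assigns $3$ to $b$, and leaves $4$ unmatched. In Doe's second stage each school points to its highest-ranked remaining occupant, so $1$ and $3$ exchange seats and $2$ stays at $a$.

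Now let $A=\{2,3,4\}$ send $2$ to $b$, keep $3$ at $a$, and leave $4$ unmatched. There is no interrupter at $b$. The only interrupter at $a$ is student $1$, for whom a seat remains. Thus \eqref{eq:slack} holds and $A$ challenges the DA-TTC match.
\end{example}

\section{Analysis}\label{sec:analysis}

I begin with the algorithm and the main result. I then show that two further strengthenings of Doe's theorem are out of reach.

\subsection{Removing challenges: The Marginal Improvement Algorithm}

The first stage is student-proposing DA with the orders $\succ_s^*$. It runs in polynomial time, and its outcome $\mu_1$ is fair and weakly dominates every fair match (Gale and Shapley, 1962).

The second stage, Algorithm~\ref{alg}, can start from any fair match $\lambda$, and it takes the marginal groups from $\lambda$. As in the DA-TTC, only the seats of marginal groups change hands. The difference is that a school points to the best-ranked active student who wants to enter, and a student who moves may move again. A student is \emph{active} when she belongs to $N_s(\rho)$ for an active school $s$, where $\rho$ is the current match.

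\begin{algorithm}[ht]
\caption{Marginal Improvement Algorithm}\label{alg}
\begin{algorithmic}
\State set $\rho\gets\lambda$ and make every full school active
\While{some school is active}
\State for each active $s$, let $D_s$ be the set of active students $i\in G_s$ with $s\succ_i\rho(i)$
\If{$D_s=\emptyset$ for some active $s$}
\State deactivate one such school, and with it the students in $N_s(\rho)$
\Else
\State each active school $s$ points to the $\succ_s^*$-highest student in $D_s$
\State each active student $i$ points to $\rho(i)$
\State pick a cycle and move each of its students to the school preceding her on it
\EndIf
\EndWhile
\State \Return $\rho$
\end{algorithmic}
\end{algorithm}

In Example~\ref{ex}, $a$ points to $3$ and $b$ points to $2$. These two students exchange seats, and nobody else moves.

\begin{theorem}\label{thm:main}
The following hold in every school choice problem.
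\begin{enumerate}
\item[(a)] From any fair match $\lambda$, Algorithm~\ref{alg} reaches in polynomial time a match in the strong unified core. This match weakly dominates $\lambda$ and has the same composition.
\item[(b)] The strong unified core contains exactly one match for each composition of a fair match, and no other match. Membership can be decided in polynomial time.
\item[(c)] The match $\mu^*$ obtained from $\lambda=\mu_1$ is the only match in the strong unified core that weakly dominates $\mu_1$. In particular, no match in the strong unified core dominates $\mu^*$.
\end{enumerate}
\end{theorem}

The proof rests on a count of seats. Consider a plan that harms none of its objectors. At each school, the students who gain from the plan must vacate as many marginal seats as they take. A school is deactivated when no active student in its marginal group wants to enter, so none of its marginal occupants can be among those who gain. Eventually everyone is inactive, and no challenge is possible.

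For the converse, I recover a fair match from the composition of any unchallenged stable match $\mu$. If the algorithm, started there, ever lifted a student above $\mu$, she and the inactive students could challenge $\mu$.

\subsection{Improving further: Constrained Efficiency}

Part (c) compares $\mu^*$ only with matches in the strong unified core. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can offer the same guarantee against the whole unified core.

\begin{theorem}\label{thm:hard}
The following hold even when every school has one seat.
\begin{enumerate}
\item[(a)] Deciding whether a given match is in the unified core is coNP-complete, and deciding whether the DA-TTC match is constrained efficient is $\Pi_2^p$-complete. Both hold with at most two groups per school and at most four acceptable schools per student.
\item[(b)] Finding a constrained efficient match is NP-hard, even if one school has two groups, the upper of which is a single student, and all other schools have one group. For such problems and any fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases:
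\begin{itemize}
\item the unified core is $\{\mu_1\}$;
\item some match in the unified core dominates $\mu_1$ and strictly improves at least a fraction $1-\varepsilon$ of the students.
\end{itemize}
\end{enumerate}
\end{theorem}

In both reductions, every improvement on DA is one long trading cycle whose route encodes a truth assignment. A student on the cycle who trades cannot be recruited into a blocking coalition, while a student whom the route bypasses can. The route therefore determines which coalitions are available. In (b), a block exists exactly when some clause is false. In (a), the coalition must itself choose values for a second set of variables.

The restriction in (b) cannot be tightened to one group at every school. A Pareto improvement on a stable match moves students only into full schools, so it leaves every enrollment unchanged. With one group per school the grand coalition can block with it, and hence every match in the unified core is Pareto efficient.

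\subsection{Eliciting preferences: Strategy-Proofness}

Fix the capacities and priorities. A \emph{mechanism} selects a match for each profile of preferences, where students may report schools as unacceptable. It is \emph{strategy-proof} if no student can ever gain by misreporting.

\begin{theorem}\label{thm:sp}
There are priorities for three students and two one-seat schools under which no strategy-proof mechanism always selects a match in the unified core.
\end{theorem}

In the proof, strategy-proofness forces two students to trade at the expense of a third. The third can stop the trade by falsely listing a school where she has between-group priority.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} improves on Doe's theorem in the set of coalitions that the selected match withstands. It does not give a Pareto improvement on the DA-TTC. The two outcomes have the same composition and both lie in the unified core, so neither dominates the other. The theorem also removes a choice from the designer. A district that accepts Definition~\ref{def:suc} and wants nobody to do worse than under DA must select $\mu^*$, and the order in which cycles are cleared is irrelevant.

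Theorem~\ref{thm:hard} locates the computational difficulty. Any match that dominates a match in the unified core must change its composition. The reductions show that whether such a change is blocked can depend on interrupters who have no interest in the school concerned. These interrupters have no standing in the strong unified core.

Two questions remain. My reductions use many schools, so they do not settle the complexity of constrained efficiency when the number of schools is fixed. It would also be useful to know which priority structures admit a strategy-proof selection from the unified core.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abdulkadiro\u{g}lu, A. and T. S\"onmez (2003). School choice: A mechanism design approach. \emph{American Economic Review} 93, 729--747.
\item Doe, P. (2025). A unified theory of school choice. arXiv:2504.09357.
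\item Dur, U., A. Gitmez and \"O. Y{\i}lmaz (2019). School choice under partial fairness. \emph{Theoretical Economics} 14, 1309--1346.
\item Dur, U. and T. Morrill (n.d.). The impossibility of restricting tradeable priorities in school assignment. Working paper.
\item Erdil, A. and H. Ergin (2008). What's the matter with tie-breaking? Improving efficiency in school choice. \emph{American Economic Review} 98, 669--689.
\item Faenza, Y. and X. Zhang (2022). Legal assignments and fast EADAM with consent via classical theory of stable matchings. \emph{Operations Research} 70. arXiv:1809.08506.
\item Gale, D. and L. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.
\item Kesten, O. (2010). School choice with consent. \emph{Quarterly Journal of Economics} 125, 1297--1348.
\item Kitahara, M. and Y. Okumura (2026). Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders. arXiv:2609.12543.
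\item Ortega, J. and R. P. Arribillaga (2026). Justifiable priority violations. arXiv:2604.06396.
\item Reny, P. (2022). Efficient matching in the school choice problem. \emph{American Economic Review} 112, 2025--2043.
\item Rong, K., Q. Tang and Y. Zhang (2022). The core of school choice problems. Working paper.
\item Stockmeyer, L. (1976). The polynomial-time hierarchy. \emph{Theoretical Computer Science} 3, 1--22.
\item Tang, Q. and J. Yu (2014). A new perspective on Kesten's school choice with consent idea. \emph{Journal of Economic Theory} 154, 543--561.
\item Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science} 3, 23--33.
\end{list}

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Omitted Proofs}

\subsection{The strong unified core}

Fix the composition of some match. The words full, secure, contested and plan refer to it. Any match with this composition is a plan with $|N_s|=r_s$ at every full school. The definitions give the following fact.
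\begin{itemize}
\item[(F)] A match with this composition is stable if and only if nobody prefers a secure option to her assignment. It is fair if and only if it is stable and nobody objects to it.
\end{itemize}

I twice use a variant of DA, which I call \emph{marginal DA}. Each student applies down a list consisting of schools contested for her, followed by one secure option. An application to a secure option is always accepted. A full school $s$ holds its $r_s$ highest-ranked applicants from $G_s$ and rejects the other applicants from $G_s$. The outcome $\nu$ is a plan. If $s$ ever rejects $j$, then $r_s$ students in $N_s(\nu)$ outrank $j$, because a held student is only ever replaced by a higher-ranked one.

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Run marginal DA with the following lists. A member $i$ of $A$ lists $\nu(i)$, followed by being unmatched if $\nu(i)$ is contested. A student outside $A$ lists her acceptable contested schools in order of preference, followed by being unmatched.

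Let $i\in K_s$. A student in $G_s$ who outranks $i$ and applies to $s$ belongs to $K_s\setminus\{i\}$ or to $U_s(i)\setminus A$. By \eqref{eq:slack} there are fewer than $r_s$ such students, so $i$ is never rejected. The outcome therefore agrees with $\nu$ on $A$. A student outside $A$ was rejected by every contested school that she prefers to her outcome, so she does not object. Hence $A$ challenges $\mu$.

Now suppose $A$ within-group blocks $\mu$ with $\nu$, and let $s\in\nu(A)$ be full at $\mu$. By condition 1 of Definition~\ref{def:uc}, everyone sent to $s$ is in $G_s$ or above, $|K_s|\le r_s$, and $|\nu^{-1}(s)|=q_s$. By condition 2 there are no interrupters at $s$, so \eqref{eq:slack} holds. All other options used by $A$ are secure.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\rho$ and $\nu$ be plans, and let $B=\{i:\nu(i)\succ_i\rho(i)\}$. Suppose that
\begin{enumerate}
\item[(i)] nobody prefers a secure option to her assignment under $\rho$;
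\item[(ii)] nobody in $B$ objects to $\rho$; and
\item[(iii)] everyone who objects to $\nu$ weakly prefers $\nu$ to $\rho$.
\end{enumerate}
Then $\rho(i)$ and $\nu(i)$ are contested for each $i\in B$, and $|B\cap N_s(\nu)|=|B\cap N_s(\rho)|$ for each full school $s$. If moreover $\nu\ge\rho$, the two plans assign the same number of students from each group to each school.
\end{lemma}

\begin{proof}
By (i), $\nu(i)$ is contested for every $i\in B$. Suppose $i\in B\cap N_s(\nu)$. By (ii), $N_s(\rho)$ consists of $r_s$ students who outrank $i$. Let $j$ be one of them. Since $i\in N_s(\nu)$, fewer than $r_s$ students in $N_s(\nu)$ outrank $j$. If $s\succ_j\nu(j)$, then $j$ would object to $\nu$, contrary to (iii). So either $j\in B$ or $\nu(j)=s$. Thus $N_s(\rho)\setminus B\subseteq N_s(\nu)\setminus B$, and
\[
|B\cap N_s(\nu)|\le r_s-|N_s(\rho)\setminus B|=|B\cap N_s(\rho)|.
\]
The inequality between the outer terms is trivial when $B\cap N_s(\nu)$ is empty. Summing over full schools gives
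\[
|B|=\sum_s|B\cap N_s(\nu)|\le\sum_s|B\cap N_s(\rho)|\le|B|.
\]
Equality holds throughout, which proves the first conclusion. If $\nu\ge\rho$, the plans agree outside $B$, and the second conclusion follows.
\end{proof}

In the next two lemmas, the fixed composition is that of the fair match $\lambda$ from which Algorithm~\ref{alg} starts.

\begin{lemma}\label{lem:inv}
Algorithm~\ref{alg} stops after at most $|S|+|I||S|$ iterations. Throughout, $\rho$ is a stable match with the composition of $\lambda$, no student's assignment worsens, and no active student objects to $\rho$. An inactive student never moves or becomes active.
\end{lemma}

\begin{proof}
When pointing occurs, each active school points to an active student and each active student to an active school, so a cycle exists. Each school on it loses one student from its marginal group and gains another. The movers strictly gain, and the set of active students does not change. Hence the composition is preserved, and stability follows from (F). Every iteration deactivates a school or raises a student's assignment, which gives the bound.

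Initially nobody objects, by (F). Suppose no active student objects before a cycle is cleared, and let an active $j\in G_s$ prefer $s$ to her assignment afterward. She also preferred $s$ beforehand, so all $r_s$ students then in $N_s(\rho)$ outranked her. If $s$ admits a new student, that student was the highest in $D_s$, while $j$ was a different member of $D_s$. The new student therefore outranks $j$ too, and $j$ does not object.
\end{proof}

\begin{lemma}\label{lem:inactive}
Let $\rho$ be the current match at some moment of Algorithm~\ref{alg}. Let $\nu$ be a plan whose objectors all weakly prefer $\nu$ to $\rho$. Then no student who is inactive at that moment strictly prefers $\nu$ to $\rho$.
\end{lemma}

\begin{proof}
Assignments only improve, so the hypothesis on $\nu$ also holds at all earlier moments. Conditions (i) and (iii) of Lemma~\ref{lem:count} thus hold at each of them. I show by induction that $B=\{i:\nu(i)\succ_i\rho(i)\}$ contains only active students at each of these moments.

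At the start nobody objects to $\rho=\lambda$. By Lemma~\ref{lem:count}, everyone in $B$ holds a contested school and is therefore active. Clearing a cycle does not affect inactive students. Finally, suppose $s$ is about to be deactivated. Everyone in $B$ is active, so (ii) holds by Lemma~\ref{lem:inv}, and $B\cap N_s(\nu)\subseteq D_s=\emptyset$. Lemma~\ref{lem:count} gives $B\cap N_s(\rho)=\emptyset$. No member of $B$ is deactivated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{First}, I prove (a). Let $\rho$ be the output. Every student is inactive at the end, so by Lemma~\ref{lem:inactive} a plan whose objectors weakly prefer it to $\rho$ makes nobody strictly better off. Hence $\rho$ is not challenged. The remaining claims follow from Lemma~\ref{lem:inv}.

\textbf{Second}, let $\mu$ be in the strong unified core, and fix its composition. I construct a fair match with this composition. Each student lists, in order of preference, the contested schools that she prefers to her best secure option, followed by that option. Let $\lambda$ be the outcome of marginal DA. It depends on $\mu$ only through its composition. Nobody objects to $\lambda$, and nobody prefers a secure option to her assignment under it.

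A student who strictly preferred $\lambda$ to $\mu$ could challenge $\mu$ alone, so $\mu\ge\lambda$. Lemma~\ref{lem:count}, with $\rho=\lambda$ and $\nu=\mu$, now shows that $\lambda$ is a match with the composition of $\mu$. By (F), it is fair.

\textbf{Third}, I show that every run of the algorithm from this $\lambda$ returns $\mu$. I claim that $\mu\ge\rho$ throughout. This holds at the start. Suppose it holds when a cycle changes $\rho$ to $\rho'$. Lemma~\ref{lem:inactive}, with $\nu=\mu$, gives $\mu(j)=\rho(j)=\rho'(j)$ for every inactive $j$. By Lemma~\ref{lem:inv}, only inactive students object to $\rho'$. If some student strictly preferred $\rho'$ to $\mu$, she and the inactive students would challenge $\mu$ with $\rho'$. Therefore $\mu\ge\rho'$, proving the claim. At the end everyone is inactive, and Lemma~\ref{lem:inactive} gives $\mu=\rho$.

Thus $\mu$ has the composition of a fair match and is determined by that composition. With (a), this proves the description in (b). To test an arbitrary match $\mu$, compute $\lambda$ from its composition, check that $\lambda$ is a fair match, and check that the algorithm started at $\lambda$ returns $\mu$. These conditions are necessary by the second and third steps and sufficient by (a).

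\textbf{Fourth}, I prove (c). Let $\mu$ be in the strong unified core with $\mu\ge\mu_1$, and let $\lambda$ be as in the second step. Since $\lambda$ is fair, $\mu_1\ge\lambda$.

I claim that $\mu_1$ is a plan for the composition of $\mu$. Let $s$ be full at $\mu$, and let $\mu_1(i)=s$. Every $j\in\mu^{-1}(s)$ in a group above that of $i$ also has $\mu_1(j)=s$. Otherwise $s\succ_j\mu_1(j)$, contradicting the stability of $\mu_1$. If $i$ were below $G_s$, then $\mu_1$ would assign at least $q_s+1$ students to $s$, which is impossible. If $i\in G_s$, then $\mu_1$ assigns at least $q_s-r_s$ students from higher groups to $s$, so $|N_s(\mu_1)|\le r_s$. This proves the claim.

Lemma~\ref{lem:count}, with $\rho=\lambda$ and $\nu=\mu_1$, shows that $\mu_1$ has the composition of $\lambda$, and hence of $\mu$. By (a) and (b), $\mu=\mu^*$. The last assertion follows because a match that dominates $\mu^*$ also dominates $\mu_1$.
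\end{proof}

\subsection{Constrained efficiency}

Suppose every school has one seat. Then $A$ within-group blocks $\mu$ with a match $\nu$ that it prefers exactly when each member $i$ sent to a school $s$ satisfies two conditions: $s$ is held under $\mu$ by a student in her group, and $U_s(i)\subseteq A$. When I describe a block, students outside $A$ are left unmatched.

Both reductions use a set $X$ of Boolean variables, possibly empty, and obey the following rules.
\begin{enumerate}
\item[R1.] There are as many schools as students. Each student $i$ is the \emph{resident} of a distinct school $h(i)$, her \emph{home}, which is her least preferred acceptable school. A school has either one group, or two groups with its resident alone in the upper one.
\item[R2.] The \emph{ring students} are arranged in a cyclic sequence of layers: a layer $\{\sigma\}$, then a layer $\{p_x,p_{\bar x}\}$ for each $x\in X$, then one or more singleton layers. The acceptable schools of a ring student are the homes of the next layer and her own home. She is ranked first at her home. School $h(\sigma)$ has two groups.
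\item[R3.] The other students are \emph{visitors}, and their homes have one group. A visitor is either ranked first at her home or is \emph{weak}. A weak visitor is ranked last at her home, and nobody else finds it acceptable.
\item[R4.] The visitors can be ordered so that none finds the home of a later visitor acceptable.
\item[R5.] There is a weak visitor $z$ who finds only her home acceptable. If $i$ is a ring student and $s$ is a home in the next layer, then $z\in U_s(i)$.
\end{enumerate}
Any rankings left unspecified are arbitrary.

Let $\mu_0$ send everyone home. For a truth assignment $\alpha$ to $X$, define $\mu_\alpha$ as follows. The visitors stay home, and so does $p_\ell$ for each true literal $\ell$. The one remaining student in each layer moves to the vacated home in the next layer. Each $\mu_\alpha$ dominates $\mu_0$ and differs from it in composition at $h(\sigma)$. No $\mu_\alpha$ dominates another, since each of two distinct assignments moves a student whom the other leaves at home.

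\begin{lemma}\label{lem:ring}
Under R1--R5 the following hold.
\begin{enumerate}
\item The matches that weakly dominate $\mu_0$ are $\mu_0$ and the matches $\mu_\alpha$. They are all stable. Every fair match and every match in the unified core is among them.
\item If $A$ within-group blocks one of these matches $\mu$ with $\nu$, then no weak visitor in $A$ is at home under $\nu$, and every ring student in $A$ is at home under both $\nu$ and $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a match that weakly dominates $\mu_0$, the ring students fill the ring homes. By R4 and induction, all visitors are then at home. The number of movers in a layer equals the number of homes vacated in the next layer, so it is the same in every layer. The layer $\{\sigma\}$ shows that this number is zero or one. The match is therefore $\mu_0$ or some $\mu_\alpha$. These matches fill every school, and nobody prefers her home to her assignment, so they are stable by R1.

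Now let $\mu$ be stable, and suppose $h(i)\succ_i\mu(i)$. Student $i$ cannot be a weak visitor, since her home would be empty. So she is ranked first at $h(i)$, and $\mu$ is not fair. By stability $h(i)$ is held by a student in her group, so $\{i\}$ within-group blocks $\mu$. This proves the first statement.

For the second, suppose a weak visitor in $A$ is at home under $\nu$. She is last there, so $A=I$ and $\nu$ dominates $\mu$. This forces $\mu=\mu_0$ and $\nu=\mu_\alpha$ for some $\alpha$, which changes the composition at $h(\sigma)$, a contradiction. In particular $z\notin A$, because $z$ can join only if she stays home. By R5, no ring student in $A$ obtains a home in the next layer. She must be at home under $\nu$, and because she is not worse off, also under $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Stability and any proposed block can be checked in polynomial time, so membership in the unified core is in coNP. A match in the unified core is constrained efficient when every match that dominates it is unstable or admits a block. This is a $\Pi_2^p$ condition.

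For hardness, let $\varphi$ be a formula in conjunctive normal form on disjoint sets of variables $X$ and $Y$, with at least one clause and one to three literals per clause. It is $\Pi_2^p$-complete to decide whether for every assignment $\alpha$ to $X$ there is an assignment $\beta$ to $Y$ such that $(\alpha,\beta)$ satisfies $\varphi$ (Stockmeyer, 1976; Wrathall, 1976). With $X=\emptyset$, this is the NP-complete satisfiability problem.

\textbf{First}, I construct the problem. The singleton layers that close the ring begin with one buffer student. After her come a student with home $w_y$ for each $y\in Y$, and a student with home $t_{c\ell}$ for each clause $c$ and literal $\ell\in c$. Besides $z$, the visitors are:
\begin{itemize}
\item for each clause $c$, a weak visitor $v_c$, whose acceptable schools other than her home are $t_{c\ell}$ for $\ell\in c$;
\item for each $y\in Y$ and $\ell\in\{y,\bar y\}$, a visitor $f_\ell$ whose only other acceptable school is $w_y$, and a weak visitor $p_\ell$ whose only other acceptable school is $h(f_\ell)$.
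\end{itemize}
The priority order at $h(f_\ell)$ begins $f_\ell,p_\ell$. Let $V$ be the set of all $v_c$. Every ring home has two groups, and its lower group begins as follows:
\[
\begin{array}{ll}
w_y: & V,\ f_y,\ f_{\bar y},\ z\\
t_{c\ell}: & V\setminus\{v_c\},\ p_\ell,\ v_c,\ z\\
\text{other ring homes}: & z.
\end{array}
\]
Rules R1--R4 hold. So does R5, because the buffer keeps each $t_{c\ell}$ out of any layer that follows a variable layer. Nobody has more than four acceptable schools.

\textbf{Second}, suppose $A$ within-group blocks a match $\mu\ge\mu_0$. By Lemma~\ref{lem:ring}, any member who strictly gains is a visitor. If $p_\ell\in A$ for a literal $\ell$ of $y\in Y$, then $p_\ell$ takes $h(f_\ell)$ because she is weak. This puts $f_\ell$ in $A$ and sends her to $w_y$. Hence at most one of $p_y$ and $p_{\bar y}$ is in $A$. Choose $\beta$ so that every $Y$-literal $\ell$ with $p_\ell\in A$ is true.

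Whichever visitor gains, it follows that some $f_\ell$ or $v_c$ in $A$ takes a ring home. She is in its lower group, so $\mu\ne\mu_0$, say $\mu=\mu_\alpha$. Her position at that school forces $V\subseteq A$. Each $v_c$ is weak, so she takes some $t_{c\ell}$, which forces $p_\ell\in A$. If $\ell$ is a $Y$-literal, it is true under $\beta$. If it is an $X$-literal, then $p_\ell$ is at home under $\mu_\alpha$ by Lemma~\ref{lem:ring}, so $\ell$ is true under $\alpha$. Thus $(\alpha,\beta)$ satisfies $\varphi$.

\textbf{Third}, suppose $(\alpha,\beta)$ satisfies $\varphi$. Let $A$ consist of $V$, all the $f_\ell$, and the students $p_\ell$ for true literals $\ell$. Send each $v_c$ to $t_{c\ell}$ for some true $\ell\in c$. For the true literal $\ell$ of each $y\in Y$, send $f_\ell$ to $w_y$ and $p_\ell$ to $h(f_\ell)$. The other members remain at home, where they are ranked first. Under $\mu_\alpha$, each $w_y$ and $t_{c\ell}$ is held by a student in its lower group. No member has an interrupter, none loses, and each $v_c$ gains. So $A$ within-group blocks $\mu_\alpha$.

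\textbf{Therefore}, the unified core is
\[
\{\mu_0\}\cup\{\mu_\alpha:\text{ there is no }\beta\text{ such that }(\alpha,\beta)\text{ satisfies }\varphi\}.
\]
When $X=\emptyset$, the single match $\mu_\alpha$ is in the unified core exactly when $\varphi$ is unsatisfiable. This proves coNP-hardness.

No $\mu_\alpha$ is fair, because $v_c$ prefers $t_{c\ell}$ to her home and outranks its occupant. Hence $\mu_1=\mu_0$. The DA-TTC match weakly dominates $\mu_1$ and has the same composition (Doe, 2025), so it is also $\mu_0$. It is constrained efficient exactly when every $\alpha$ extends to a satisfying assignment. This proves $\Pi_2^p$-hardness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Let $\varphi$ be a formula in conjunctive normal form on $X$, with at least one clause. Close the ring with $k\ge1$ singleton layers, and give two groups to $h(\sigma)$ alone. The visitors are $z$, a student $e$, a set $V$ with one student $v_c$ per clause, and a weak visitor $u$. Apart from their homes, $e$ accepts only $h(\sigma)$, each $v_c$ accepts only $h(e)$, and $u$ accepts exactly the schools $h(v_c)$. The priority orders begin as follows, with a bar separating groups:
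\[
\begin{array}{ll}
h(\sigma): & \sigma\mid u,\ e,\ z\\
\text{other ring homes}: & \text{the resident},\ z\\
h(e): & e,\ V\\
h(v_c): & v_c,\ \{p_{\bar\ell}:\ell\in c\},\ u.
\end{array}
\]
Rules R1--R5 hold. No $\mu_\alpha$ is fair, since $e$ wants $h(\sigma)$ and outranks its occupant. So $\mu_1=\mu_0$.

Suppose $A$ within-group blocks a match $\mu\ge\mu_0$. By Lemma~\ref{lem:ring}, some visitor in $A$ strictly gains. If $u$ does, she takes some $h(v_c)$, so $v_c$ is in $A$ and gains. If a member $v_c$ gains, she takes $h(e)$, so $e$ is in $A$ and gains. In every case, $e\in A$ takes $h(\sigma)$. This requires $\mu=\mu_\alpha$ for some $\alpha$, and $u\in A$. Being weak, $u$ takes some $h(v_c)$, so $p_{\bar\ell}\in A$ for all $\ell\in c$. These students are at home under $\mu_\alpha$, so $\alpha$ falsifies $c$.

Conversely, suppose $\alpha$ falsifies $c$. The coalition $\{u,e\}\cup V\cup\{p_{\bar\ell}:\ell\in c\}$ blocks $\mu_\alpha$ by sending $u$ to $h(v_c)$, $v_c$ to $h(e)$, and $e$ to $h(\sigma)$, with its other members staying home.

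The unified core is therefore $\{\mu_0\}\cup\{\mu_\alpha:\alpha\text{ satisfies }\varphi\}$. A constrained efficient match differs from $\mu_0$ if and only if $\varphi$ is satisfiable, so finding one is NP-hard. Each $\mu_\alpha$ strictly improves all but $|X|+|V|+3$ students. Taking $k=\lceil(|X|+|V|+3)/\varepsilon\rceil$ proves the last claim.
\end{proof}

\subsection{Strategy-proofness}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
School $a$ has the order $3\mid 1,2$, with student $3$ alone in the upper group. School $b$ has one group and the order $2,3,1$. I write a profile as the three students' lists of acceptable schools. Suppose a strategy-proof mechanism always selects from the unified core.

If student $2$ lists $b$, she receives $b$ or better. Otherwise $b$ is empty or she can block alone. For the same reason, if student $1$ lists $a$ and student $3$ does not, then student $1$ receives $a$ or better.

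\textbf{First}, at $(ba,ab,b)$, students $1$ and $2$ are therefore both matched. If $1$ held $a$ and $2$ held $b$, the grand coalition would block by exchanging them. So $1$ receives $b$ and $2$ receives $a$.

\textbf{Second}, at $(ba,a,b)$, student $2$ receives $a$, since she could obtain it by reporting $ab$. Student $1$ must still be matched, so she receives $b$.

\textbf{Third}, at $(b,a,b)$, student $1$ receives $b$, since she could obtain it by reporting $ba$. Hence student $3$ is unmatched.

\textbf{Fourth}, consider $(b,a,ba)$, and suppose student $3$ does not receive $b$. Stability then gives her $a$, leaves $2$ unmatched, and gives $b$ to $1$. The coalition $\{2,3\}$ blocks by sending $3$ to $b$ and leaving $2$ unmatched. So student $3$ must receive $b$.

\textbf{Therefore}, at $(b,a,b)$ student $3$ gains by reporting $ba$, a contradiction.
\end{proof}

\end{document}
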